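# Parallelising Goemans' Approach to Bounded Degree Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans rounded the LP relaxation of the minimum bounded degree spanning tree problem by a single matroid intersection. Chestnut, Nägele and Zenklusen refuted the conjecture that would have lowered his degree violation from two to one. We use polylogarithmically many rounds of matroid intersection instead, and obtain RNC algorithms. Assume that the relaxation is feasible for the degree bounds $d$, that costs are non-negative, and that $1/\varepsilon$ is polylogarithmic. We find a spanning tree of cost at most $1+\varepsilon$ times the LP value whose degrees are at most $\lceil(1+\varepsilon)d(v)\rceil+1$, and at most $\lceil d(v)+\varepsilon\rceil+1$ in graphs of polylogarithmic arboricity. Without costs and for integral bounds, a separate argument gives the optimal violation of one in every graph.

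## 1 Introduction

An instance of the minimum bounded degree spanning tree (MBDST) problem consists of a simple graph $G=(V,E)$ on $n\ge 2$ vertices, costs $c\colon E\to\mathbb Q_{\ge0}$ and degree bounds $d$. The task is to find a cheapest spanning tree $T$ with $\deg_T(v)\le d(v)$ for all $v\in V$. Writing $P_{ST}(G)$ for the spanning tree polytope, the natural relaxation is

$$\mathrm{LP}(G,d):=\min\{c^\top x \mid x\in P_{ST}(G),\ x(\delta(v))\le d(v)\ \ \forall v\in V\}.$$

Meeting the bounds exactly is NP-hard. For integral bounds, Fürer and Raghavachari [11] achieved a violation of one unit when there are no costs. At cost at most $\mathrm{LP}(G,d)$, Goemans [12] achieved a violation of two, and Singh and Lau [20] a violation of one.

These algorithms are sequential. The first is a local search, the second needs an exact vertex solution of the relaxation, and the third may need a linear number of them. Recent work has lowered the sequential running time, by approximate LP solving and sparsification [6] and by repeated maximum flow computations [5]. In polylogarithmic parallel time, the best published guarantee we know of is the NC algorithm of Fürer and Raghavachari [10] from 1990. It ignores costs and loses a factor $O(\log n)$ in the maximum degree.

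In this work, we come close to the sequential guarantees in polylogarithmic time. We allow rational degree bounds.

**Theorem 1.** *Let $c\ge0$, let $\mathrm{LP}(G,d)$ be feasible, and let $\varepsilon\in(0,1)$. Using $\mathrm{poly}(n,1/\varepsilon)$ processors, one can find with high probability a spanning tree $T$ with $c(T)\le(1+\varepsilon)\,\mathrm{LP}(G,d)$ and either of the following guarantees.*

1. *$\deg_T(v)\le\lceil(1+\varepsilon)d(v)\rceil+1$ for all $v$, in time $\mathrm{poly}(\log n,1/\varepsilon)$.*
2. *$\deg_T(v)\le\lceil d(v)+\varepsilon\rceil+1$ for all $v$, in time $\mathrm{poly}(K,\log n,1/\varepsilon)$, where $K$ is the arboricity of $G$.*

Suppose that the bounds are integral, and that either the bounds or the arboricity are polylogarithmic. Then Theorem 1 gives Goemans' violation of two in RNC, at cost $(1+\varepsilon)\,\mathrm{LP}(G,d)$. It also gives a violation of one at cost $(1+\varepsilon)\,\mathrm{LP}(G,d-\varepsilon)$, provided that this relaxation is feasible. We do not obtain a violation of one relative to $\mathrm{LP}(G,d)$ itself. Without costs, however, nothing is lost.

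**Theorem 2.** *If $d$ is integral and $\mathrm{LP}(G,d)$ is feasible, then a spanning tree $T$ with $\deg_T(v)\le d(v)+1$ for all $v$ can be found in RNC, with no guarantee on its cost. In particular, the minimum degree spanning tree problem can be approximated to within one in RNC.*

The proof of Theorem 1 starts from Goemans' algorithm. It orients the support of a vertex solution $x$, counts each edge only at its tail, and solves the resulting matroid intersection problem. Call $1-x_e$ the *spare* of a support edge $e$. The violation would be one if the uncounted edges at each vertex had total spare at most one. Goemans conjectured that such an orientation exists, but Chestnut, Nägele and Zenklusen [7] constructed vertex solutions in which some subgraphs carry far too much spare.

We show that after adding $\varepsilon$ to the bounds, an $\Omega(\varepsilon)$ fraction of the vertices can still absorb all their spare. We *close* these vertices, meaning that their constraints become part of a partition matroid, then move $x$ and repeat. After $O(\varepsilon^{-1}\log n)$ phases, only a matroid intersection problem remains. The main difficulty is that we cannot compute vertex solutions in parallel. We replace them by minimisers of a random quadratic function. These lie on low-dimensional faces, and unlike vertex solutions, they can be located by approximate optimisation.

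Several ingredients come from earlier work. Removing edges from one of their two degree constraints until matroid intersection applies is due to Zenklusen [21]. Our counting follows the token arguments of [4, 15], and Bansal [3] exploited slack in such arguments to obtain concentration. Rothvoss [19] used the projection of a random point to reach a face with many tight constraints. The relation between face dimension and divergence is known in statistics [16].

The paper is organised as follows. Section 2 proves Theorem 2 and is independent of the rest. Section 3 solves the relaxation approximately, and Section 4 rounds it.

Throughout, input numbers have $\mathrm{poly}(n)$ bits, and we may assume $1\le d(v)\le n$. We write $t^+=\max\{t,0\}$. "Time" means randomised parallel time, with a number of processors polynomial in $n$ and in the reciprocal of the accuracy. Failure probabilities are made negligible by parallel repetition. We use that the following problems are in RNC.

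- Finding a depth-first search tree of an undirected graph [1].
- Finding a maximum flow with capacities given in unary [14]. This includes bipartite matchings and circulations with lower bounds.
- Finding a minimum weight spanning tree of a multigraph that is independent in a given partition matroid, for weights given in unary. This is linear matroid intersection combined with the isolation lemma [17, 18].

## 2 Violation One without Costs

Let $D$ be a depth-first search tree of $G$ with root $r$, and let $D_v$ be the set of descendants of $v$, including $v$. Every edge of $G$ joins a vertex, its *lower end*, to one of its proper ancestors, its *upper end*. A set $C\subseteq E$ is a *cover* if it meets $\delta(D_v)$ for every $v\neq r$. The *load* of $C$ at $v$ is the number of edges of $C$ with upper end $v$. Put $b(r):=d(r)$, and $b(v):=d(v)-1$ for $v\ne r$.

**Lemma 3.** *If $d$ is integral and $\mathrm{LP}(G,d)$ is feasible, then a cover with loads at most $b$ exists, and it can be found by computing one circulation.*

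*Proof.* Build a network with two nodes $v,v'$ for each $v\in V$ and the following arcs:

- $(v,v')$ with capacity $b(v)$, for each $v\in V$;
- $(a',u)$ with capacity $1$, for each edge with upper end $a$ and lower end $u$;
- $(v,\mathrm{parent}(v))$ with lower bound $1$ and capacity $|E|$, for each $v\ne r$.

For $v\neq r$, the only arc leaving $\{u,u'\mid u\in D_v\}$ is $(v,\mathrm{parent}(v))$, and the entering arcs correspond to $\delta(D_v)$. Hence the edges used by an integral circulation form a cover with loads at most $b$.

It remains to exhibit a fractional circulation. Direct a spanning tree $T$ away from $r$, and let $C(T)$ consist of its edges that point from their upper to their lower end. Each $D_v$ with $v\neq r$ is entered by an edge of $T$, whose end outside $D_v$ must be its upper end. Thus $C(T)$ is a cover. Its load is at most $\deg_T(v)-1$ at $v\ne r$, and at most $\deg_T(r)$ at $r$.

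For every edge $au\in C(T)$ with upper end $a$, send one unit along $a,a',u$ and back to $a$ through $D$. Now write a feasible point of the relaxation as a convex combination of spanning trees. The same combination of these circulations respects all bounds. □

The next step resembles the shortening of up-links in tree augmentation [8].

**Lemma 4.** *Given a cover $C$, one can find in NC a spanning tree in which the degree of each $v\ne r$ is at most its load plus two, and the degree of $r$ is at most its load.*

*Proof.* Order $C$ by increasing depth of the upper end, breaking ties in a fixed way. For $v\ne r$, let $e(v)$ be the first edge of $C\cap\delta(D_v)$. For $e\in C$, let $V_e:=\{v\mid e(v)=e\}$.

Let $e$ have lower end $u$, let $v\in V_e$, and let $w$ lie on the path of $D$ from $v$ down to $u$. Then $e\in\delta(D_w)$. An edge of $C\cap\delta(D_w)$ preceding $e$ would have its upper end above $v$, and so would belong to $\delta(D_v)$. This is impossible, hence $w\in V_e$. The non-empty sets $V_e$ therefore partition $V\setminus\{r\}$ into paths of $D$, and $V_e$ has the lower end of $e$ as its lowest vertex.

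Let $T$ consist of these paths and all edges $e$ with $V_e\neq\emptyset$. It has $n-1$ edges. Each $v\ne r$ is joined in $T$ to the upper end of $e(v)$, which is a proper ancestor of $v$. Thus $T$ is a spanning tree. Apart from edges counted in its load, a vertex of $V_e$ is incident only with edges of the path formed by $V_e$ and $e$, and $r$ with none. □

*Proof of Theorem 2.* Compute $D$ and apply Lemmas 3 and 4. For the second statement, try all uniform bounds in parallel. □

## 3 Solving the Relaxation Approximately

### 3.1 Averaging Few Trees

We use multiplicative weights in the following form, in which the objective $\psi$ may be unbounded.

**Lemma 5.** *Let $\rho\ge1$ and $\theta\in(0,1)$. Let $\psi\ge0$ and $\ell_1,\dots,\ell_m$ with $m\le n$ be functions of spanning trees, and let $\zeta\in[0,1]$ be a possibly unknown number. Suppose that for every $p\in\mathbb Q_{\ge0}^{m+1}$ with $\|p\|_1\le2$, an oracle returns a tree $T$ with $|\ell_i(T)|\le\rho$ for $i=1,\dots,m$ and*

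$$p_0(\psi(T)-\zeta)+\sum_{i=1}^m p_i\ell_i(T)\le\theta. \tag{1}$$

*Then $k=O(\rho^2\theta^{-4}\log n)$ rounds of oracle calls yield $k$ trees over which $\psi$ has average at most $\zeta+6\theta$ and each $\ell_i$ has average at most $6\theta$.*

*Proof.* First assume that we know a multiple $\zeta'$ of $\theta$ with $\zeta\le\zeta'\le\zeta+\theta$. Put $\ell_0:=\psi-\zeta'\ge-2$. Given a probability vector $p$, call the oracle with $p_0$ increased by $\theta$. By (1),

$$\theta\,\ell_0(T)+\sum_{i=0}^m p_i\ell_i(T)\le\theta .$$

This implies $\sum_{i=0}^mp_i\ell_i(T)\le3\theta$ and $\ell_0(T)\le(\rho+1)/\theta$. So all $m+1$ functions are bounded by $(\rho+1)/\theta$ in absolute value on the returned trees.

The multiplicative weights method [2] chooses the vectors $p$ so that after $k$ rounds, the average of each $\ell_i$ exceeds that of $\sum_ip_i\ell_i$ by at most $2\theta$. All averages are then at most $5\theta$.

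As $\zeta'$ is unknown, we try all candidates in parallel. Among the runs that meet the bounds on $\ell_1,\dots,\ell_m$, we keep one with the least average of $\psi$. □

### 3.2 Passing to a Sparse Subgraph

The next lemma reduces the first part of Theorem 1 to the second.

**Lemma 6.** *Let $\mathrm{LP}(G,d)\le1$ and $\varepsilon\in(0,1)$. In time $\mathrm{poly}(\log n,1/\varepsilon)$, one can find $\mathrm{poly}(\log n,1/\varepsilon)$ spanning trees whose union $H$ satisfies $\mathrm{LP}(H,(1+\varepsilon)d)\le\mathrm{LP}(G,d)+\varepsilon$.*

*Proof.* Let $x^*$ be an optimal solution. We apply Lemma 5 with $\theta=\varepsilon/6$, $\psi=c$, $\zeta=c^\top x^*$ and $\ell_v(T)=\deg_T(v)/d(v)-1$. The average of the resulting trees proves the claim, so it suffices to describe the oracle.

Given $p$, let $a_{uv}:=p_0c_{uv}+p_u/d(u)+p_v/d(v)$. Then $a^\top x^*\le p_0\zeta+\sum_vp_v\le2$, and any tree with $a(T)\le a^\top x^*+\theta$ satisfies (1). Round each $a_e$ up to the next number of the form $t_j=\frac{\theta}{2n}(1+\frac\theta4)^j$ with $j\ge0$. This increases $a^\top x^*$ by at most $\theta$. Let $E_j$ be the set of edges of rounded weight at most $t_j$, and let $J$ be the least index with $t_J\ge3$. Then $x^*(E_J)>n-2$.

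We grow a forest $S$ in stages $j=0,\dots,J$, such that $S\subseteq E_j$ and $|S|\ge x^*(E_j)$ after stage $j$. The final forest is then a spanning tree $T$ with $|T\setminus E_j|\le x^*(E\setminus E_j)$ for every $j$. Hence its rounded weight is at most that of $x^*$, as required.

Each stage repeats the following step. Colour the components of $S$ red and blue. Among the edges of $E_j$ joining different colours, find a largest set with at most one edge at each red component and at most $\lceil d(v)\rceil$ edges at each blue vertex $v$. This is a bipartite matching problem. Do this for all colourings in a pairwise independent family of polynomial size, and add the largest set found to $S$. The result is again a forest.

We claim that a step adds at least $\Delta/4$ edges, where $\Delta:=x^*(E_j)-|S|$. Write $x^*$ as a convex combination of trees. From each such tree $T'$, choose at least $|T'\cap E_j|-|S|$ edges of $T'\cap E_j$ that extend $S$ to a forest, and direct them so that each component of $S$ is entered at most once. Combining these sets gives arcs of total mass at least $\Delta$. The arcs leading from blue to red form a fractional solution of the matching problem. For some colouring, they carry at least a quarter of the mass. This proves the claim.

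Thus $O(\log n)$ steps per stage achieve $\Delta\le0$. Each step adds at most $2d(v)$ edges at $v$, so we may take $\rho=O((J+1)\log n)$. □

### 3.3 Additive Accuracy in Sparse Graphs

Let $H$ be a graph on $V$. Let $W\subseteq V$ be a set of *open* vertices, and call the others *closed*. Let $O_v\subseteq\delta(v)$, for $v\in V$, be pairwise disjoint edge sets, and let $b\colon V\to\mathbb Q_{\ge0}$ be of size $O(n)$ and integral on closed vertices. Define

$$P(b):=\left\{x\in P_{ST}(H)\ \middle|\ \begin{array}{ll}x(\delta(v))\le b(v)&\forall v\in W,\\ x(O_v)\le b(v)&\forall v\notin W\end{array}\right\}.$$

We call a function of $x$ *admissible* if it is a non-negative combination of coordinates $x_e$ and of terms $(x(O_v)-q)^+$ with $q\in\mathbb Z_{\ge0}$. Trees are identified with their indicator vectors.

**Lemma 7.** *Let $\sigma$ be an integer with $|\delta(v)\setminus O_v|\le\sigma$ for all $v\in W$. Let $\psi$ be admissible with $\min_{P(b)}\psi\le1$, and let $\eta\in(0,1)$. In time $\mathrm{poly}(\sigma,\log n,1/\eta)$, one can find spanning trees $T_1,\dots,T_k$ such that*

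- *each $T_i$ satisfies the constraints of the closed vertices,*
- *the average degree of each $v\in W$ is at most $b(v)+\eta$, and*
- *the average of the values $\psi(T_i)$ is at most $\min_{P(b)}\psi+\eta$.*

*The number $k=O((\sigma+1)^2\eta^{-4}\log n)$ depends only on $\sigma$, $\eta$ and $n$.*

*Proof.* Put $\theta:=\eta/6$ and $Q:=\{x\in P_{ST}(H)\mid x(O_v)\le\lceil b(v)\rceil\ \forall v\in V\}$, so that $P(b)\subseteq Q$.

We first show how to minimise an admissible function $\varphi$ over $Q$, given an upper bound $U$ on the minimum. Write $\varphi(x)=a^\top x+\sum_v\varphi_v(x(O_v))$, where each $\varphi_v$ is convex and non-decreasing, has integral breakpoints, and vanishes at $0$. Replace each $e\in O_v$ by parallel copies $(e,i)$ for $1\le i\le\lceil b(v)\rceil$, of weight $a_e+\varphi_v(i)-\varphi_v(i-1)$. Other edges have weight $a_e$. For each $v$ and $i$, allow at most one of the copies $(e,i)$ with $e\in O_v$.

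A point $x\in Q$ lifts to a fractional solution of weight $\varphi(x)$, by filling the indices $i$ in increasing order. Conversely, an integral solution projects to a tree $T\in Q$, and by convexity, $\varphi(T)$ is at most its weight. The matroid intersection polytope is integral [9]. We delete edges of weight above $U$ and round the other weights to multiples of $\theta/n$. One matroid intersection with weights of size $nU/\theta$ then gives a tree $T\in Q$ with $\varphi(T)\le\min_Q\varphi+\theta$.

Now let $x^*$ minimise $\psi$ over $P(b)$. For $v\in W$, put $q_v:=(\lfloor b(v)\rfloor-\sigma)^+$ and

$$\ell_v(x):=\max\{x(O_v),q_v\}+x(\delta(v)\setminus O_v)-b(v).$$

Then $\ell_v(x)\ge x(\delta(v))-b(v)$, and $|\ell_v|\le\sigma+1$ on $Q$. Moreover, $\ell_v(x^*)\le0$. This is clear if $x^*(O_v)\ge q_v$, and otherwise it follows from $q_v=\lfloor b(v)\rfloor-\sigma$.

Let $p\geq 0$ with $\|p\|_1\le2$. Up to an additive constant, $p_0\psi+\sum_vp_v\ell_v$ is an admissible function whose value at $x^*$ is $O(\sigma+1)$. Minimising it as above gives a tree in $Q$ that satisfies (1) with $\zeta=\psi(x^*)$. Lemma 5 finishes the proof. □

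## 4 Closing Vertices in Phases

The goal of this section is the following statement.

**Theorem 8.** *Let $H$ be given with an orientation of indegree at most $K$. Let $\varepsilon\in(0,1/4]$, $c\geq 0$ and $\mathrm{LP}(H,d)\le1/4$. In time $\mathrm{poly}(K,\log n,1/\varepsilon)$, one can find a spanning tree of cost at most $\mathrm{LP}(H,d)+\varepsilon$ in which each $v$ has degree at most $B(v):=\lceil d(v)+\varepsilon\rceil+1$.*

We first observe that this implies our main result.

*Proof of Theorem 1.* If $\mathrm{LP}(G,d)$ is positive, it has polynomial encoding length. We may therefore try polynomially many scalings of $c$ in parallel and assume $\mathrm{LP}(G,d)\in[1/16,1/8]$. One further run, on the edges of cost zero, handles the case $\mathrm{LP}(G,d)=0$. We return the cheapest tree found that meets the degree guarantee.

Let $\varepsilon':=\varepsilon/32$. For the first part, apply Lemma 6 with $\varepsilon'$, orient each of its trees away from a root, and apply Theorem 8 to $H$, $(1+\varepsilon')d$ and $\varepsilon'$. The cost is at most $\mathrm{LP}(G,d)+2\varepsilon'\le(1+\varepsilon)\,\mathrm{LP}(G,d)$. The degree guarantee holds because $d\ge1$.

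For the second part, repeatedly remove all vertices whose degree is at most twice the current average, directing each removed edge towards a removed endpoint. After $O(\log n)$ rounds, this gives an orientation of $G$ with indegree at most $4K$. Now apply Theorem 8 with $\varepsilon'$. □

For the proof of Theorem 8, fix

$$\alpha:=\varepsilon/2,\qquad R:=\lceil16\alpha^{-1}\ln n\rceil+1,\qquad\eta:=\varepsilon/(8R).$$

A *state* consists of a spanning subgraph $(V,F)$ of $H$, a set $W$ of open vertices, pairwise disjoint sets $O_v\subseteq\delta(v)$ for the closed vertices, bounds $b$, and a point $x\in P(b)$. Here, $\delta$ and $P(b)$ refer to $(V,F)$. For every closed $v$, we require that no edge of $O_v$ has an open endpoint, that $b(v)$ is an integer, and that

$$b(v)+|\delta(v)\setminus O_v|\le B(v). \tag{2}$$

**Lemma 9.** *Consider a state with $W\ne\emptyset$, $c^\top x\le1/2$, and $b(v)+\eta\le B(v)-1-\alpha$ for all $v\in W$. In time $\mathrm{poly}(K,\log n,1/\varepsilon)$, one can find a state whose open vertices form a set $W'\subseteq W$ with $|W'|\le(1-\alpha/16)|W|$, whose bounds on $W'$ are $b+2\eta$, and whose point has cost at most $c^\top x+3\eta$.*

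*Proof of Theorem 8.* Apply Lemma 7 with $W=V$, $b=d$, $\psi=c$, and $O_v$ the set of edges leaving $v$. The average of the trees gives a state with bounds $d+\eta$ and cost at most $\mathrm{LP}(H,d)+\eta$.

Apply Lemma 9 until no vertex is open, which takes at most $R$ phases. By the choice of $\eta$, its assumptions hold throughout. Finally, apply Lemma 7 with $W=\emptyset$ and $\psi=c$, and take the cheapest of the trees. Its cost is at most $\mathrm{LP}(H,d)+(3R+2)\eta\le\mathrm{LP}(H,d)+\varepsilon$, and its degrees are at most $B$ by (2). □

It remains to prove Lemma 9. Let $N:=|W|$, let $A\subseteq F$ be the set of edges with two open endpoints, and let $A_v:=A\cap\delta(v)$. Note that $|A|\le KN$.

### 4.1 Spare on Low-Dimensional Faces

For $y\in P(b)$, define the spare vector $z$ by $z_e:=1-y_e$ if $y_e>0$, and $z_e:=0$ otherwise. An open vertex $v$ is *good* for $y$ if $z(A_v)\le B(v)-b(v)$. The next lemma takes the place of Goemans' conjecture.

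**Lemma 10.** *Consider a state with $b(v)\le B(v)-1-\alpha$ for all $v\in W$. If the minimal face of $P(b)$ containing $y$ has dimension $t$, then at least $(\alpha N-2t)/3$ vertices are good for $y$.*

*Proof.* Let $F_0$ be the set of edges with $0<y_e<1$. The constraints that are tight at $y$, restricted to $F_0$, have rank $|F_0|-t$. We bound this rank from above.

By uncrossing (see [12]), the tight spanning tree constraints are spanned, on the support of $y$, by those of a laminar family. Group the edges by the smallest member of the family that contains both endpoints. Each group has integral $y$-value, so at most $y(F_0)$ groups meet $F_0$. These constraints thus contribute at most $y(F_0)$ to the rank.

If the constraint of a closed vertex $v$ is tight and $O_v$ meets $F_0$, then $z(O_v)$ is a positive integer. Hence closed vertices contribute at most $\sum_{v\notin W}z(O_v)$.

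Let $W_0$ be the set of open vertices whose constraints are tight. Since $|F_0|-y(F_0)=z(F)$, we get $z(F)-\sum_{v\notin W}z(O_v)\le|W_0|+t$. The sets $O_v$ of closed vertices are disjoint and contain no edge with an open endpoint. Therefore,

$$\sum_{v\in W}\Big(\tfrac12z(\delta(v))-\mathbf 1[v\in W_0]\Big)\le t. \tag{3}$$

Every term of (3) is at least $-1$. If $v$ is not good, then $z(\delta(v))>B(v)-b(v)\ge1+\alpha$. If in addition $v\in W_0$, then $z(\delta(v))+b(v)$ is the number of support edges at $v$. This integer exceeds $B(v)$, so $z(\delta(v))\ge2+\alpha$. In both cases, the term of $v$ is at least $\alpha/2$.

If $s$ vertices are good, (3) thus gives $(N-s)\alpha/2-s\le t$, and the claim follows. □

Next, we show how to reach a face of low dimension. For $\lambda>0$ and $g\in\mathbb R^A$, let

$$f_g(y):=c^\top y+\lambda\sum_{e\in A}\big(\tfrac12y_e^2+g_ey_e\big).$$

If $y$ minimises $f_g$ over a polytope $P$, then $\nabla f_g(y)^\top(y'-y)\ge0$ for all $y'\in P$, and hence

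$$f_g(y')-f_g(y)\ge\frac\lambda2\sum_{e\in A}(y'_e-y_e)^2. \tag{4}$$

**Lemma 11.** *Let $P\subseteq[0,1]^F$ be a non-empty polytope, let $\sigma,t>0$, and let $g$ be uniform in $[0,\sigma]^A$. With probability at least $1-|A|/(\sigma t)$, some minimiser of $f_g$ over $P$ lies on a face of dimension at most $t$.*

*Proof.* By (4), all minimisers have the same restriction $\pi(g)$ to $A$, so they form a polytope $Y(g)$. Adding the optimality conditions for $g$ and $g'$ gives

$$\|\pi(g')-\pi(g)\|_2^2\le-(g'-g)^\top(\pi(g')-\pi(g)).$$

Thus $\pi$ is Lipschitz, and hence differentiable almost everywhere. Where it is differentiable, its negated Jacobian $M(g)$ satisfies $u^\top M(g)u\ge0$ for all $u$.

Fix such a point $g$. Let $y$ be a vertex of $Y(g)$, and let $Z$ be the linear space parallel to the minimal face of $P$ containing $y$. The gradient $\nabla f_g(y)$ is orthogonal to $Z$. If $u\in Z$ vanishes on $A$, then $c^\top u=0$, so $y\pm su\in Y(g)$ for small $s>0$, which forces $u=0$. Restriction to $A$ is therefore injective on $Z$.

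For small $u\in Z$, the gradient of $f_{g-u|_A}$ at $y+u$ equals $\nabla f_g(y)$. The corresponding linear function is minimised over $P$ at $y$, and hence also at $y+u$. It follows that $\pi(g-u|_A)=\pi(g)+u|_A$. So $M(g)$ is the identity on a subspace of dimension $\dim Z$. Computing the trace in an orthonormal basis that extends a basis of this subspace gives $\operatorname{tr}M(g)\ge\dim Z$.

Finally, $\pi_e$ takes values in $[0,1]$. For fixed values of the other coordinates, the integral of $-\partial\pi_e/\partial g_e$ over $g_e\in[0,\sigma]$ is thus at most $1$. Hence $\mathbb E[\operatorname{tr}M(g)]\le|A|/\sigma$, and Markov's inequality applies. □

### 4.2 Carrying Out One Phase

We never learn the support of the minimiser in Lemma 11 exactly. Instead, an approximation of it suggests which edges to avoid, and we penalise these edges in a final call of Lemma 7. The number of trees in that call does not depend on the penalty, so a large penalty keeps these edges away from most vertices in all trees at once.

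*Proof of Lemma 9.* Let $\sigma:=\lceil32K/\alpha\rceil$. Call $v\in W$ *small* if $|A_v|\le\sigma$. At most $2|A|/\sigma\le\alpha N/16$ open vertices are not small. For small $v$, put $O_v:=\delta(v)\setminus A_v$. For the other open vertices, let $O_v$ be $\delta(v)$ without the edges of $A_v$ that enter $v$ in the given orientation. Together with the sets of the closed vertices, these sets are pairwise disjoint, and Lemma 7 applies with the parameter $\sigma$.

Let $k$ be the number of trees in Lemma 7 for accuracy $\eta$, and define, in this order,

$$\mu:=\frac{32k}{\alpha},\qquad\tau:=\frac{\eta}{5\mu K},\qquad\xi:=\frac{\tau^4\eta}{4\sigma K^2},\qquad J:=\lceil8/\xi\rceil,\qquad\beta:=\frac\eta J.$$

These numbers and their reciprocals are bounded by $\mathrm{poly}(K,\log n,1/\varepsilon)$. For $0\le i\le J$, let $b_i$ arise from $b$ by adding $i\beta$ at every open vertex, and let $P_i:=P(b_i)$.

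*Step 1: Choosing a target.* Draw $g\in[0,\sigma]^A$ and $j\in\{1,\dots,J\}$ uniformly and independently. Let $f:=f_g$ with $\lambda:=\eta/(2\sigma KN)$, and let $m_i:=\min_{P_i}f$. Since $\lambda|A|(1+\sigma)\le\eta$, we have

$$0\le m_J\le\dots\le m_0\le f(x)\le c^\top x+\eta\le1 .$$

The expectation of $m_{j-1}-m_j$ is thus at most $1/J$, so $m_{j-1}-m_j\le\xi/2$ with probability at least $3/4$. By Lemma 11, with probability at least $3/4$, some minimiser $y$ of $f$ over $P_j$ lies on a face of dimension at most $\alpha N/8$. We assume that both events occur. Then $c^\top y\le c^\top x+\eta$. By Lemma 10, applied with the bounds $b_j$, at least $\alpha N/4$ vertices are good for $y$.

*Step 2: Approximating the target.* We use the Frank–Wolfe method (see [13]), starting at $x_0:=x$. Given $x_i$, apply Lemma 7 to $P_{j-1}$ with accuracy $\beta$ and the linear objective $\nabla f(x_i)$. This objective has non-negative coefficients, and its value at $x$ is at most $1$. The average $s_i$ of the returned trees lies in $P_j$. Put $x_{i+1}:=x_i+\beta(s_i-x_i)\in P_j$.

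By convexity, $\nabla f(x_i)^\top(s_i-x_i)\le m_{j-1}-f(x_i)+\beta$. As $\lambda|A|\le1$, this gives

$$f(x_{i+1})-m_{j-1}\le(1-\beta)\big(f(x_i)-m_{j-1}\big)+2\beta^2 .$$

After $\lceil\beta^{-1}\ln\beta^{-1}\rceil$ iterations, we reach a point $y'\in P_j$ with $f(y')-m_{j-1}\le3\beta\le3\xi/8$. To work with finite precision, we run this step with $g$ rounded down to multiples of $\xi/8$, which adds at most $\xi/8$ to the error. Hence $f(y')-f(y)\le\xi$. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{e\in A}|y'_e-y_e|\le\sqrt{2\xi KN/\lambda}=\tau^2N. \tag{5}$$

*Step 3: Selecting candidates.* Let $L:=\{e\in A\mid y'_e\le\tau\}$, and for $v\in W$, let $q(v):=B(v)-|A_v\setminus L|$. Call a small vertex $v$ a *candidate* if

$$b_j(v)-y'(A_v)\le q(v)+\tau .$$

The left-hand side is non-negative and $\tau<1$, so $q(v)\ge0$ for every candidate.

Write $\mathrm{err}(v):=\sum_{e\in A_v}|y'_e-y_e|$. By (5), at most $2\tau N\le\alpha N/16$ vertices have $\mathrm{err}(v)>\tau$. Let $v$ be good and small with $\mathrm{err}(v)\le\tau$. Every edge of $A_v\setminus L$ then lies in the support of $y$. Since $v$ is good,

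$$b_j(v)-y(A_v)\le B(v)-|A_v\cap\mathrm{supp}(y)|\le q(v),$$

so $v$ is a candidate. Hence the set $C$ of candidates has size at least $\alpha N/4-2\cdot\alpha N/16=\alpha N/8$.

*Step 4: Closing.* Consider the admissible function

$$\Psi(w):=w(L)+\sum_{v\in C}\big(w(O_v)-q(v)\big)^+ .$$

By (5), we have $y(L)\le\tau KN+\tau^2N$. For $v\in C$, we have $y(O_v)\le b_j(v)-y(A_v)\le q(v)+\tau+\mathrm{err}(v)$. Thus

$$\Psi(y)\le(\tau K+\tau+3\tau^2)N\le5\tau KN .$$

Let $\psi(w):=c^\top w+\mu\Psi(w)/N$, so that $\psi(y)\le c^\top x+2\eta$. Apply Lemma 7 to $P_j$ and $\psi$ with accuracy $\eta$. We obtain trees $T_1,\dots,T_k$ over which $\psi$ has average at most $c^\top x+3\eta\le1$. In particular, $\sum_i\Psi(T_i)\le kN/\mu=\alpha N/32$.

Call a candidate $v$ *spoilt* if some $T_i$ contains an edge of $L\cap A_v$ or more than $q(v)$ edges of $O_v$. At most $2\sum_i\Psi(T_i)\le\alpha N/16$ candidates are spoilt.

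The new state has the edge set $F':=T_1\cup\dots\cup T_k$, and its point is the average of the trees. We close every unspoilt candidate $v$ with the bound $q(v)$, and intersect all sets $O_v$ with $F'$. This closes at least $\alpha N/16$ vertices. The vertices that stay open receive the bounds $b+2\eta$.

Let $v$ be newly closed. Its edges in $F'\setminus O_v$ lie in $A_v\setminus L$, which gives (2). Its edges in $O_v$ lead to previously closed vertices, so they have no open endpoint. The new point satisfies the constraint of $v$ because every $T_i$ does. It satisfies all other constraints by Lemma 7, and its cost is at most $c^\top x+3\eta$.

The phase therefore succeeds with probability at least $1/2$. Success can be checked from the output, so we run many copies in parallel, stop them after the stated time, and keep a successful one. □

## 5 Final Remarks

Some use of matching algorithms in Theorem 2 is unavoidable, even if a violation of any constant $t$ is allowed. Take a bipartite graph with sides $X$ and $Y$ of size $m$, and let $M:=(t+1)m+1$. Replace each vertex of $X$ by $M$ copies with bound $1$, give each vertex of $Y$ the bound $M+1$, and join a new vertex with bound $m$ to all of $Y$. A perfect matching yields a spanning tree that meets these bounds. If there is none, then some $S\subseteq X$ has only $s<|S|$ neighbours. The copies of $S$ need at least $M(s+1)>(M+1+t)s$ tree edges at these neighbours, so no spanning tree has violation at most $t$. Hence any such algorithm decides whether a bipartite graph has a perfect matching.

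Two gaps separate Theorem 1 from the degree guarantee of Singh and Lau. The multiplicative error in dense graphs comes only from Lemma 6, and an additive version of that lemma would remove it. The additive $\varepsilon$ is used in Lemma 10, which guarantees no good vertex when $\alpha=0$. It remains open whether a violation of one, at cost at most $(1+\varepsilon)\,\mathrm{LP}(G,d)$, can be achieved in RNC for all integral bounds.
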